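# The Regret–Violation Frontier of Constrained Contextual Bandits with General Function Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

In safety-aware contextual bandit problems, a good round does not undo a bad one, so both regret and constraint violation should be counted without cancellation. For general function classes, existing guarantees of this kind require a single constraint and a known, strictly positive feasibility margin $\delta$, and the optimal rates have remained open. We determine them. We propose Doubly Relaxed Covering (DRC), an oracle-efficient algorithm that treats feasibility and reward with two separately tuned levels of optimism. With $K$ actions, adversarial contexts, any number of constraints and a class of size $N$, DRC keeps the violation at $O(W)$, for any chosen $W\ge\sqrt{KT\ln N}$, while incurring regret

$$O\Big(\sqrt{KT\ln N}+\frac{KT^2\ln N}{W(W+\delta T)}\Big).$$

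It does not need to know $\delta$, which may be zero. We prove a lower bound that matches up to a universal constant, even for i.i.d. contexts, and we also determine the frontier for smaller $W$. In particular, without a margin, the minimax rate for the larger of regret and violation is $\Theta((K\ln N)^{1/3}T^{2/3})$. The $\sqrt T$ rates of linear models therefore do not extend to general classes. We lastly extend the upper bounds to combinatorial actions, average budgets and episodic reinforcement learning.

## 1 Introduction

The contextual bandit problem models a learner that repeatedly sees side information, picks one of $K$ actions and observes the outcome of that action only. When the expected reward belongs to a known class $\mathcal F$, the problem is well understood. Any online regression method with cumulative squared error $U$ yields regret $O(\sqrt{KUT})$ over $T$ rounds, even for adversarial contexts (Foster & Rakhlin, 2020). For a finite class, $U=O(\ln|\mathcal F|)$, and no further structure is needed.

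In this paper, each action also produces $m$ unknown costs, whose expectations should be nonpositive in every round. We measure the regret against the best feasible decision for each context, and we measure the constraint violation. Both are sums of positive parts. Thus slack in one round cannot pay for a violation in another, and reward gained by breaking the constraints cannot hide poor decisions elsewhere.

For linear models, both quantities can be kept at $\tilde O(\sqrt T)$ without strict feasibility (Gangrade et al., 2024). For general classes, the best result that we know of is due to Pandit et al. (2026). They consider one constraint that can always be satisfied with a known margin $\delta>0$, and obtain regret $O(\sqrt{KUT}/\delta)$ and violation $O(\sqrt{KUT})$. They leave open how to remove the knowledge of the margin, how to handle several constraints, and how to treat reinforcement learning. Their regret bound also becomes vacuous as $\delta\to0$. This leaves a more basic question: *which pairs of regret and violation are achievable for a general class?*

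Our starting point is the double-UCB principle that Elahi et al. (2023) developed for combinatorial Gaussian process (GP) bandits. Their algorithm filters decisions with one optimistic index and ranks the survivors with another. The two exploration bonuses are scaled separately through a trade-off parameter $\zeta$. The analysis rests on the fact that the filter never discards a feasible decision.

A regression oracle provides no confidence intervals, so this fact is not available to us. We keep the filter, the ranking and the two scales, but we make the bonuses constant. We then add a covering step, under which wrongly discarding a good decision always produces regression error. In the GP setting, the bound on the weighted regret is the same for every $\zeta$. In our setting, the ratio of the two scales moves the learner along the Pareto frontier.

### 1.1 Our contributions

Our contributions are the following. **(i)** We propose DRC, which solves at most $K+2$ linear programs per round. One tuning recovers the rates of Pandit et al. (2026) for any number of constraints and without knowledge of $\delta$. **(ii)** We give a regression oracle for finite classes whose error does not depend on the number of constraints. **(iii)** We prove matching lower bounds, which determine the regret–violation frontier up to universal constants. **(iv)** We deduce that the best common bound on regret and violation is of order $\min\{(K\ln N)^{1/3}T^{2/3},\sqrt{KT\ln N/\delta}\}$. **(v)** We extend the upper bounds to super arms, average budgets and contextual constrained Markov decision processes (MDPs).

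### 1.2 Related Work

Optimism in both the reward and the constraints has been analyzed for finite-armed and linear bandits (Chen et al., 2022; Gangrade et al., 2024) and for tabular MDPs (Efroni et al., 2020). Pessimistic methods avoid violations when a safe action is known (Amani et al., 2019). Pacchiano et al. (2024) extend them to classes of bounded eluder dimension. Hu et al. (2025) give eluder-free guarantees for a related stage-wise model through offline regression.

Regression oracles have been combined with dual variables or virtual queues by Slivkins et al. (2024), Guo & Liu (2024) and Sarkar & Sinha (2026). For our benchmark and without a margin, the last work bounds the signed regret and the signed violation by $O(\sqrt K\,T^{3/4}U^{1/4})$. Our $T^{2/3}$ bound holds for the larger, cancellation-free quantities. Pandit et al. (2026) also report concurrent work that controls the violation, but not the regret, without cancellation. Table 1 compares the closest results.

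Several of our tools have precedents. Covering a set of nearly optimal decisions goes back to Dudík et al. (2011). Our version is close to inverse gap weighting (Abe & Long, 1999) and its policy-cover form (Foster et al., 2021). Our regression oracle combines the product update of Cesa-Bianchi et al. (2007) with defensive forecasting (Vovk et al., 2005). For unconstrained lower bounds, see Agarwal et al. (2012) and Chase et al. (2025). The tension in our hard instances resembles the one between false positives and false negatives in Helmbold et al. (2000). The exponents of our zero-margin frontier also arise in a persuasion problem (Bernasconi et al., 2022).

**Table 1:** Guarantees for general classes and adversarial contexts, up to constants.

| Work | Margin | Constraints | Cancellation-free | Regret | Violation |
|---|---|---|---|---|---|
| Sarkar & Sinha (2026) | None | One | No | $\sqrt K\,T^{3/4}U^{1/4}$ | $\sqrt K\,T^{3/4}U^{1/4}$ |
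| Pandit et al. (2026) | Known | One | Yes | $\sqrt{KUT}/\delta$ | $\sqrt{KUT}$ |
| This work | None | Any | Yes | $(KU)^{1/3}T^{2/3}$ | $(KU)^{1/3}T^{2/3}$ |
| This work | Unknown | Any | Yes | $\sqrt{KUT}/\delta$ | $\sqrt{KUT}$ |
| This work | Known | Any | Yes | $\sqrt{KUT/\delta}$ | $\sqrt{KUT/\delta}$ |

## 2 Problem Formulation

### 2.1 Actions and Outcomes

In round $t\in[T]$, a possibly adaptive adversary reveals a context $x_t\in\mathcal X$. The learner chooses a decision $p_t$ from the simplex $\mathcal P$ of distributions over $[K]$ and draws $a_t\sim p_t$. It then observes an outcome $\boldsymbol y_t\in\mathcal Y:=[0,1]\times[-1,1]^m$. Coordinate $0$ is the reward, and coordinates $1,\dots,m$ are the costs.

**Assumption 1 (Realizability).** The learner knows a class $\mathcal F$ of functions $\mathcal X\times[K]\to\mathcal Y$. For some $\boldsymbol f=(f_0,\dots,f_m)\in\mathcal F$, the expectation of $\boldsymbol y_t$ given the past, $x_t$, $p_t$ and $a_t$ is $\boldsymbol f(x_t,a_t)$.

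### 2.2 Rewards and Constraints

The reward and the largest cost of a decision $q\in\mathcal P$ are

$$u_t(q)=\sum_a q(a)f_0(x_t,a),\qquad v_t(q)=\max_{i\in[m]}\sum_a q(a)f_i(x_t,a).$$

We call $q$ feasible if $v_t(q)\le0$.

**Assumption 2 (Feasibility).** For some $\delta\in[0,1]$, every round has a decision $q_t^{s}$ with $v_t(q_t^s)\le-\delta$.

The learner is not given $q_t^s$. When $\delta=0$, the assumption only says that a feasible decision exists. When $\delta>0$, it is Slater's condition.

### 2.3 Regret

Let $q_t^*$ maximize $u_t$ over the feasible decisions, and let $\mathrm{opt}_t=u_t(q_t^*)$. With $[z]_+=\max\{z,0\}$, the regret and the violation are

$$R(T)=\sum_{t=1}^T[\mathrm{opt}_t-u_t(p_t)]_+,\qquad V(T)=\sum_{t=1}^T[v_t(p_t)]_+ .$$

Following Elahi et al. (2023), we also consider the total regret $\zeta V(T)+(1-\zeta)R(T)$ for $\zeta\in(0,1)$.

### 2.4 Regression Oracle

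Before round $t$, an oracle uses the past data to produce a function $\hat{\boldsymbol f}_t:\mathcal X\times[K]\to\mathcal Y$. We define $\hat u_t$ and $\hat v_t$ by substituting $\hat{\boldsymbol f}_t$ for $\boldsymbol f$ in $u_t$ and $v_t$.

**Assumption 3 (Regression error).** For a known $U>0$,

$$\mathbb E\sum_{t=1}^T\|\hat{\boldsymbol f}_t(x_t,a_t)-\boldsymbol f(x_t,a_t)\|_\infty^2\le U.$$

One can always run a scalar oracle for each output and add the errors. Theorem 2 does better for finite classes.

### 2.5 Motivation

Let contexts be patients, actions be treatments, and costs be side effects in excess of those of standard care. Standard care is feasible, but it has margin zero, and the learner does not know whether any option has a positive margin. A patient who is denied a safe and effective treatment is not compensated when another patient benefits from an unsafe one. This setting calls for cancellation-free guarantees that hold when $\delta$ is unknown or zero.

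## 3 Algorithm

DRC is given in Algorithm 1. It has a *reward allowance* $\Delta$ and a *feasibility allowance* $\epsilon$, which take the roles of the two exploration bonuses in double UCB. The filter admits the decisions with $\hat v_t(q)\le\tau$. We use $\tau=\epsilon$ in the optimistic mode. We use $\tau=-2\epsilon$ in the pessimistic mode, which is needed only for very small violation budgets.

If some decision passes the filter, the round is *regular*. DRC computes the best admitted reward, relaxes both the filter and this reward target, and obtains a polytope $\mathcal C_t$ of candidates. If no decision passes, the round is a *recovery* round, and $\mathcal C_t$ consists of the decisions whose estimated cost is nearly minimal. In both cases DRC plays a point of $\mathcal C_t$ that covers all the others.

**Algorithm 1: DRC**

> **Input:** $\Delta>0$, $\epsilon>0$, $\tau\in\{\epsilon,-2\epsilon\}$, regression oracle.
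>
> **For** $t=1,\dots,T$:
>
> 1. Observe $x_t$, form $\hat u_t$ and $\hat v_t$, and set $b_t=\min_{q\in\mathcal P}\hat v_t(q)$.
> 2. **If** $b_t\le\tau$, set $\hat u_t^*=\max\{\hat u_t(q):q\in\mathcal P,\ \hat v_t(q)\le\tau\}$ and
> $$\mathcal C_t=\{q\in\mathcal P:\ \hat v_t(q)\le\tau+\epsilon,\ \ \hat u_t(q)\ge\hat u_t^*-\Delta\}.$$
> 3. **Otherwise**, set $\omega_t=\max\{b_t,\epsilon\}$ and $\mathcal C_t=\{q\in\mathcal P:\hat v_t(q)\le b_t+\omega_t\}$.
> 4. For each $a\in[K]$, find $q^a\in\arg\max_{q\in\mathcal C_t}q(a)$. Set $p_t=\frac1K\sum_a q^a$.
> 5. Draw $a_t\sim p_t$, observe $\boldsymbol y_t$, and update the oracle.

## 4 Theoretical Analysis

We begin with the guarantee of DRC. All proofs are in Appendix B.

**Theorem 1.** *Let Assumptions 1–3 hold, and run DRC with $\Delta=\sqrt{KU/T}$ and $\epsilon\ge\Delta$.*

*(a) In the optimistic mode, for every $\delta\in[0,1]$,*

$$\mathbb E R(T)\le9\sqrt{KUT}+\frac{4KU}{\epsilon(\epsilon+\delta)},\qquad \mathbb E V(T)\le7\epsilon T.$$

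*(b) In the pessimistic mode, if $\epsilon\le\delta/4$,*

$$\mathbb E R(T)\le\frac{25\,\epsilon T}{\delta},\qquad \mathbb E V(T)\le\frac{6KU}{\delta}+\frac{U}{4\epsilon}.$$

**Remark 1.** Taking $\epsilon=\Delta$ in (a) gives regret at most $13\sqrt{KUT}/\delta$ and violation at most $7\sqrt{KUT}$, and this tuning does not involve $\delta$. When $KU\le T$, the choices $\epsilon=\Delta^{2/3}$ and $\epsilon=\Delta/\sqrt\delta$ give our other two rows in Table 1.

Next, we show that the number of constraints need not enter $U$.

**Theorem 2.** *If $|\mathcal F|=N$, then some oracle satisfies Assumption 3 with $U=16\ln N$, for every $m$.*

In the rest of this section, we write $L=\ln N$ and $D=\sqrt{KTL}$, and we assume

$$K\ge2,\qquad N\ge(T+1)^2,\qquad T\ge256\,KL. \tag{1}$$

The letters $c$ and $C$ denote positive universal constants. We also set $W_0=\min\{D,KL/\delta\}$, with $W_0=D$ when $\delta=0$. The following lower bounds hold for every learner, efficient or not.

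**Theorem 3.** *For every $\delta\in[0,1]$, there is a class of size $N$, with one constraint and margin $\delta$, that has the following property. Suppose a learner has $\mathbb EV(T)\le W$ on all instances of the class with i.i.d. contexts. Let $\bar R$ be its worst-case expected regret on these instances. Then:*

*(i) With $\bar W=\max\{W,D\}$, we have $\displaystyle\bar R\ge c\Big(D+\frac{D^2T}{\bar W(\bar W+\delta T)}\Big)$.*

*(ii) If $W\le D$, then $\displaystyle\bar R\ge\frac{c\,TL}{L+\delta W}$.*

*(iii) If $\delta\le2^{-10}$, then $W\ge cW_0$.*

**Remark 2.** The instances behind the trade-offs in (i) and (ii) have known rewards and a known action with cost $-\delta$. By (ii), violation $O(\ln N)$ forces linear regret even when the margin is constant. Hence, for per-context constraints, zero-violation guarantees cannot be obtained from $K$ and $\ln N$ alone.

We now combine the bounds. Call $(\bar R,W)$ *achievable* if, for every class of size at most $N$, some learner has $\mathbb ER(T)\le\bar R$ and $\mathbb EV(T)\le W$ on all instances that satisfy Assumptions 1 and 2. For $W\ge W_0$, define

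$$\Phi(W)=\begin{cases}D+\dfrac{D^2T}{W(W+\delta T)}, & W\ge D,\\[3mm] \dfrac1\delta\Big(D+\dfrac{TL}{W}\Big), & W_0\le W<D.\end{cases}$$

**Theorem 4.** *Fix $m\ge1$, $\delta\in[0,1]$ and $W\ge W_0$. The pair $(C\Phi(W),CW)$ is achieved by DRC, and for $W\ge D$ its tuning does not involve $\delta$. Conversely, if $(\bar R,W)$ is achievable, then $\bar R\ge c\,\Phi(W)$. If $\delta\le 2^{-10}$, no pair with violation below $cW_0$ is achievable.*

Finally, we read off the main special cases.

**Corollary 1.** *Under (1), the following hold up to universal constants.*

1. *The minimax value of $\max\{\mathbb ER(T),\mathbb EV(T)\}$ is $\min\{(KL)^{1/3}T^{2/3},\sqrt{KTL/\delta}\}$.*
2. *For $\delta=0$, the achievable pairs are those with $\bar R\ge D$, $W\ge D$ and $\bar R\,W^2\ge KLT^2$. In particular, regret $O(D)$ forces violation $\Omega((KL)^{1/4}T^{3/4})$, and violation $O(D)$ forces regret $\Omega(T)$.*
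3. *For $\delta=0$, the minimax expected total regret is $\sqrt{KTL}+\big(\zeta^2(1-\zeta)KL\big)^{1/3}T^{2/3}$.*

**Remark 3.** One may demand feasibility of the drawn action rather than of its distribution. To do so, replace the costs by the single cost $\max_i[f_i]_+$, and transform the predictions in the same way. This map is 1-Lipschitz, so Theorem 1(a) applies with $\delta=0$. For $\delta=0$, all mean costs in the proof of Theorem 3 are nonnegative, so the lower bounds apply as well. Parts 2 and 3 of Corollary 1 therefore also hold for this variant.

## 5 Applications

We apply DRC to three other setups. In each, $u_t$ is the expected reward of a randomized decision and $v_t$ is its largest expected cost. The regret, the violation and the margin are then defined as in Section 2.

### 5.1 Super Arms with Group Constraints

There are $K$ base arms. The learner plays a super arm $S_t$ from a given family $\mathcal S_t$ of sets of size at most $\ell$, and it observes the outcomes of the selected base arms. The reward of $S$ is $\ell^{-1}\sum_{a\in S}f_0(x_t,a)$. Its $i$th cost is $\ell^{-1}\sum_{a\in S}f_i(x_t,a)$ minus a known threshold. A group constraint corresponds to an $f_i$ that vanishes outside the group.

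We run DRC with $\mathcal P$ replaced by $\mathrm{conv}\{\mathbf 1_S/\ell:S\in\mathcal S_t\}$, and we draw $S_t$ so that $\mathbf 1_{S_t}/\ell$ has mean $p_t$. Here $U$ is a bound on $\mathbb E\sum_t\ell^{-1}\sum_{a\in S_t}\|\hat{\boldsymbol f}_t(x_t,a)-\boldsymbol f(x_t,a)\|_\infty^2$.

### 5.2 Budgets on Average over Contexts

Pandit et al. (2026) also consider i.i.d. contexts from a known distribution, which we take to have finite support. A decision is now a policy $q(a\mid x)$, and rewards and costs are averaged over $x$. We run DRC over the polytope of policies. In step 4, we let $p_t$ maximize the log-barrier $\mathbb E_x\sum_a\ln p(a\mid x)$ over $\mathcal C_t$, in the spirit of Foster et al. (2020). The quantity $U$ is as in Assumption 3.

### 5.3 Contextual Constrained MDPs

Each context determines an episodic MDP $M_t$ with $n_S$ states, $n_A$ actions, horizon $H$ and a known initial state. This is a constrained version of the model of Levy et al. (2023). Each step produces a reward in $[0,1/H]$, costs in $[-1/H,1/H]$ and a next state.

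An oracle outputs an MDP $\hat M_t$ of the same form. Let $\mathsf h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, and let $\mathsf h_t$ be the distance $\mathsf h$ between the trajectory laws of the played policy in $\hat M_t$ and $M_t$. We assume that $\mathbb E\sum_t\mathsf h_t^2\le U_0$. We run DRC on the occupancy polytope of $\hat M_t$, with $K=Hn_Sn_A$ and $U=16H^2U_0$, and we play a Markov policy whose occupancy in $\hat M_t$ is $p_t$.

**Theorem 5.** *The bounds of Theorem 1 hold in each of the three setups, with the stated $K$ and $U$.*

## 6 Conclusion

We determined the trade-off between cancellation-free regret and violation in constrained contextual bandits with general function approximation. Two separately tuned allowances and a covering step attain the frontier, and the optimistic mode needs no knowledge of the margin. Our lower bounds are worst-case over classes and use the cancellation-free regret. We do not claim optimality for the signed regret or for the setups of Section 5. A natural next question is which property of a given class places it between the $\sqrt T$ rate of linear models and the $T^{2/3}$ rate proved here.

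## A Table of Notation

| Symbol | Explanation |
|---|---|
| $K$, $m$, $N$ | Numbers of actions, constraints and functions |
| $u_t$, $v_t$ | Reward and largest cost of a decision |
| $q_t^*$, $q_t^s$ | Optimal feasible decision and decision with margin $\delta$ |
| $\Delta$, $\epsilon$, $\tau$ | Reward allowance, feasibility allowance and filter threshold |
| $\mathcal C_t$ | Polytope of candidate decisions |
| $U$ | Bound on the regression error |
| $L$, $D$ | $\ln N$ and $\sqrt{KTL}$ |
| $W$, $\Phi(W)$ | Violation budget and order of the optimal regret |

## B Proofs

### B.1 Auxiliary Proofs

The first three lemmas concern one round of DRC under the conditions of Theorem 1, so we drop the index $t$. Define

$$w(a)=\|\hat{\boldsymbol f}(x,a)-\boldsymbol f(x,a)\|_\infty^2,\qquad z=\langle p,w\rangle,\qquad e(q)=\sqrt{\langle q,w\rangle}.$$

By the Cauchy–Schwarz inequality, every decision $q$ satisfies

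$$|u(q)-\hat u(q)|\le e(q),\qquad |v(q)-\hat v(q)|\le e(q),\qquad\text{and moreover}\quad e(p)\le\sqrt z. \tag{2}$$

The set $\mathcal C$ is convex, so $p\in\mathcal C$. Let $\mu=\delta+\tau$. In the optimistic mode $\mu=\delta+\epsilon$, and in the pessimistic mode $\mu\ge\delta/2$. In both modes, $\mu\ge\epsilon$.

We first show that $p$ covers every decision, with a loss that depends on how far the decision is from being a candidate.

**Lemma 1.** *Every $q\in\mathcal P$ satisfies $e(q)^2\le Kz\,\Gamma(q)$, where*

$$\Gamma(q)=\begin{cases}\max\Big\{1,\ \dfrac{\hat u^*-\hat u(q)}{\Delta},\ \dfrac{\hat v(q)-\tau}{\epsilon}\Big\}&\text{in a regular round},\\[3mm] \max\Big\{1,\ \dfrac{\hat v(q)-b}{\omega}\Big\}&\text{in a recovery round}.\end{cases}$$

*Proof.* Let $q^0$ be a maximizer in the definition of $\hat u^*$ in a regular round, and a minimizer of $\hat v$ in a recovery round. Write $\Gamma=\Gamma(q)$ and set $q'=(1-1/\Gamma)q^0+q/\Gamma$.

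The function $\hat u$ is affine and $\hat v$ is convex. In a regular round, this gives

$$\hat u(q')=\hat u^*-\frac{\hat u^*-\hat u(q)}{\Gamma}\ge\hat u^*-\Delta,\qquad \hat v(q')\le\tau+\frac{\hat v(q)-\tau}{\Gamma}\le\tau+\epsilon.$$

In a recovery round, it gives $\hat v(q')\le b+(\hat v(q)-b)/\Gamma\le b+\omega$. Thus $q'\in\mathcal C$ in both cases. For each $a$, step 4 yields

$$Kp(a)\ge q^a(a)\ge q'(a)\ge q(a)/\Gamma.$$

Multiplying by $w(a)$ and summing proves the claim. ∎

Next, we bound the violation, and we show that recovery rounds force a large regression error.

**Lemma 2.** *In a recovery round, $1\le Kz/(\epsilon\mu)$. In every round,*

$$[v(p)]_+\le(\tau+2\epsilon)+\frac{3Kz}{\mu}+\frac{z}{4\epsilon}.$$

*Proof.* All three terms on the right are nonnegative, and $\sqrt z\le\epsilon+z/(4\epsilon)$. In a regular round, (2) gives $v(p)\le\tau+\epsilon+\sqrt z$, which is enough.

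Consider a recovery round, and put $e=e(q^s)$. By (2) and $b>\tau$,

$$e\ge\hat v(q^s)+\delta\ge b+\delta>\mu\ge\epsilon.$$

It follows that $e\ge\max\{b,\epsilon\}=\omega$, and that $\hat v(q^s)-b\le e-(b+\delta)\le e$. Hence $\Gamma(q^s)\le e/\omega$, and Lemma 1 gives $e\,\omega\le Kz$. Therefore

$$\epsilon\mu\le\omega\mu\le Kz,$$

which proves the first claim. Finally,

$$v(p)\le2\omega+\sqrt z\le3\omega+\frac z{4\epsilon}\le\frac{3Kz}{\mu}+\frac z{4\epsilon}.\qquad∎$$

The next lemma replaces the statement that the filter keeps all feasible decisions. It shows that a large regret requires a large error in either the ranking or the filter, and it charges each error at its own scale.

**Lemma 3.** *Let $\iota=0$ in the optimistic mode and $\iota=8\epsilon/\delta$ in the pessimistic mode. In every round,*

$$[\mathrm{opt}-u(p)]_+\le5\Delta+\frac{4Kz}{\Delta}+\frac{4Kz}{\epsilon\mu}+\iota.$$

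*Proof.* Let $r=\mathrm{opt}-u(p)\le1$. Lemma 2 settles recovery rounds, so let the round be regular. Since $4\sqrt z\le\Delta+4z/\Delta$, we may assume that

$$r>4(\Delta+\sqrt z)\qquad\text{and}\qquad r>\iota. \tag{3}$$

Let $q=(1-r/2)q^*+(r/2)q^s$ and $e=e(q)$. Rewards lie in $[0,1]$ and $v$ is convex, so

$$u(q)\ge\mathrm{opt}-r/2=u(p)+r/2,\qquad v(q)\le-r\delta/2.$$

Define $G=\hat u^*-\hat u(q)$, $X=\hat v(q)-\tau$ and $\sigma=r\delta/2+\tau$. Using $\hat u^*\le\hat u(p)+\Delta$, (2) and (3), we obtain

$$G\le\Delta+\sqrt z+e-\frac r2\le e-\frac r4,\qquad X\le e-\sigma. \tag{4}$$

In the optimistic mode, $\sigma\ge\epsilon$ and $\sigma\ge r\mu/2$. In the pessimistic mode, (3) gives $r\delta>8\epsilon$, so $\sigma>r\delta/4>2\epsilon$. In both modes,

$$\sigma\ge\max\{\epsilon,\ r\mu/4\}. \tag{5}$$

By the definition of $\hat u^*$, at least one of $G\ge0$ and $X>0$ holds. We distinguish two cases.

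*Case 1: $G/\Delta\ge X/\epsilon$.* Then $G\ge0$, so (3) and (4) give $e\ge r/4>\Delta$. Hence $\Gamma(q)=\max\{1,G/\Delta\}\le e/\Delta$. Lemma 1 gives $e\le Kz/\Delta$, and so $r\le4Kz/\Delta$.

*Case 2: $G/\Delta<X/\epsilon$.* Then $X>0$, so (4) and (5) give $e>\sigma\ge\epsilon$. Hence $\Gamma(q)=\max\{1,X/\epsilon\}\le e/\epsilon$. Lemma 1 gives $e\le Kz/\epsilon$, and (5) gives $r\le4Kz/(\epsilon\mu)$. ∎

Our last lemma is the tool behind all of the lower bounds. It concerns the following *marked-action experiment*, with parameters $k\in[K]$, $\rho\in(0,1]$ and $\theta>0$.

- An index $J$ is drawn uniformly from $[N]$ and is hidden from the learner.
- In round $t$, the learner sees marks $\xi_t(1),\dots,\xi_t(N)$. All marks are independent of each other and of $J$. Each equals $0$ with probability $1-\rho$ and is otherwise uniform on $[k]$.
- The learner plays $a_t\in[K]$. The round is a *hit* if $a_t=\xi_t(J)$. The observation has law $\nu'_{a_t}$ on a hit and $\nu_{a_t}$ otherwise, where $\mathrm{KL}(\nu'_a\|\nu_a)\le4\theta^2$.

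Let $\mathcal T_j=\{t:\xi_t(j)\ne0\}$ and $n=\rho T/k$. The lemma says that the learner can neither find nor avoid the marks of $J$.

**Lemma 4.** *Suppose that $N\ge\max\{(T+1)^2,2K,256\}$ and $48L\le n\le L/(64\theta^2)$. Let $A\subseteq[T]$ be any set determined by the learner's transcript. With probability at least $1/2$, all of the following hold:*

*(a) There are fewer than $3n/2$ hits.*

*(b) $|\mathcal T_J|<2\rho T$.*

*(c) If $|A|\ge T/2$, then $|A\cap\mathcal T_J|>\rho T/4$.*

*Proof.* First fix a sequence $\boldsymbol a\in[K]^T$ and a set $A$. Call $j$ *atypical* for $(\boldsymbol a,A)$ if one of (a)–(c) fails with $j$ in place of $J$. By Chernoff bounds, the three failure probabilities are at most $e^{-n/12}$, $e^{-\rho T/3}$ and $e^{-\rho T/16}$. Since $\rho T\ge n\ge48L$, each $j$ is atypical with probability at most $3N^{-3}\le N^{-2}$.

These events are independent across $j$. Hence more than $T$ indices are atypical with probability at most

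$$\binom N{T+1}N^{-2(T+1)}\le N^{-(T+1)}.$$

There are $(2K)^T\le N^T$ pairs $(\boldsymbol a,A)$. So, with probability at least $1-1/N$ over the marks, *every* pair has at most $T$ atypical indices.

Let $\mathcal B$ be the event that $J$ is atypical for the realized pair. We consider three laws of $J$ and the transcript. The law $\mathbb P$ is the true one. Under $\mathbb P_0$, every observation is drawn from $\nu_{a_t}$. Under $\mathbb P'$, only the first $\lceil3n/2\rceil$ hits use $\nu'_{a_t}$.

Under $\mathbb P_0$, the index $J$ is independent of the transcript, which includes the marks. Therefore

$$\mathbb P_0(\mathcal B)\le\frac{T+1}{N}\le N^{-1/2}.$$

The laws $\mathbb P$ and $\mathbb P'$ agree on trajectories with fewer than $3n/2$ hits, and these include all of $\mathcal B^c$. Hence $\mathbb P(\mathcal B)=\mathbb P'(\mathcal B)$. By the chain rule,

$$\mathrm{KL}(\mathbb P'\|\mathbb P_0)\le\lceil3n/2\rceil\cdot4\theta^2\le8n\theta^2\le L/8.$$

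The data processing inequality gives $\mathbb P'(\mathcal B)\ln\frac1{\mathbb P_0(\mathcal B)}\le\mathrm{KL}(\mathbb P'\|\mathbb P_0)+\ln2$. Since $L\ge8\ln2$, we conclude that

$$\mathbb P(\mathcal B)\le\frac{L/8+\ln2}{L/2}\le\frac12.\qquad∎$$

### B.2 Proof of Theorem 1

Since $a_t\sim p_t$, Assumption 3 gives $\mathbb E\sum_tz_t\le U$. Summing Lemmas 2 and 3 over the rounds yields

$$\mathbb ER(T)\le9\sqrt{KUT}+\frac{4KU}{\epsilon\mu}+\iota T,\qquad \mathbb EV(T)\le(\tau+2\epsilon)T+\frac{3KU}{\mu}+\frac U{4\epsilon}.$$

The condition $\epsilon\ge\Delta$ implies $KU/\epsilon\le\sqrt{KUT}\le\epsilon T$.

In the optimistic mode, $\iota=0$ and $\mu=\epsilon+\delta$. This gives the stated regret, and the violation is at most $(3+3+\frac14)\epsilon T$.

In the pessimistic mode, $\tau+2\epsilon=0$ and $\mu\ge\delta/2$. This gives the stated violation, and the regret is at most $(9+8+8)\epsilon T/\delta$. ∎

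### B.3 Proof of Theorem 2

The oracle keeps a distribution $\pi_t$ on $\mathcal F$, starting from the uniform one. It predicts

$$\hat{\boldsymbol f}_t(x,a)\in\arg\min_{\boldsymbol y\in\mathbb R^{m+1}}\sum_{\boldsymbol g\in\mathcal F}\pi_t(\boldsymbol g)\,\|\boldsymbol g(x,a)-\boldsymbol y\|_\infty^2 .$$

Clipping to $\mathcal Y$ does not increase any term, so we may choose a minimizer in $\mathcal Y$.

Let $\boldsymbol d_{\boldsymbol g}=\boldsymbol g(x_t,a_t)-\hat{\boldsymbol f}_t(x_t,a_t)$. By first-order optimality, there are subgradients $\boldsymbol s_{\boldsymbol g}$ of $\frac12\|\cdot\|_\infty^2$ at $\boldsymbol d_{\boldsymbol g}$ with $\sum_{\boldsymbol g}\pi_t(\boldsymbol g)\boldsymbol s_{\boldsymbol g}=0$. We choose them before seeing $\boldsymbol y_t$. Like all such subgradients, they satisfy

$$\|\boldsymbol s_{\boldsymbol g}\|_1=\|\boldsymbol d_{\boldsymbol g}\|_\infty,\qquad\langle\boldsymbol s_{\boldsymbol g},\boldsymbol d_{\boldsymbol g}\rangle=\|\boldsymbol d_{\boldsymbol g}\|_\infty^2.$$

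Set $Z_t(\boldsymbol g)=\langle\boldsymbol s_{\boldsymbol g},\boldsymbol y_t-\hat{\boldsymbol f}_t(x_t,a_t)\rangle$ and update

$$\pi_{t+1}(\boldsymbol g)=\pi_t(\boldsymbol g)\big(1+Z_t(\boldsymbol g)/8\big).$$

We have $|Z_t(\boldsymbol g)|\le2\|\boldsymbol d_{\boldsymbol g}\|_\infty\le4$ and $\sum_{\boldsymbol g}\pi_t(\boldsymbol g)Z_t(\boldsymbol g)=0$. Hence $\pi_{t+1}$ is again a distribution.

For the true function, the conditional mean of $Z_t(\boldsymbol f)$ is $\|\boldsymbol d_{\boldsymbol f}\|_\infty^2$. Since $\ln(1+y)\ge y-y^2$ for $|y|\le1/2$, the conditional mean of $\ln(1+Z_t(\boldsymbol f)/8)$ is at least

$$\Big(\frac18-\frac4{64}\Big)\|\boldsymbol d_{\boldsymbol f}\|_\infty^2=\frac1{16}\|\boldsymbol d_{\boldsymbol f}\|_\infty^2.$$

These logarithms sum to $\ln(N\pi_{T+1}(\boldsymbol f))\le\ln N$. Taking expectations completes the proof. ∎

### B.4 Proof of Theorem 3

A *table* assigns a mean reward and a mean cost to each action, in such a way that some action has cost at most $-\delta$. Let a context be a list of $N$ tables, and let the $j$th function of the class read the $j$th table. This class has size $N$ and margin $\delta$.

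Rewards take values in $\{0,1\}$ and costs in $\{-1,1\}$, independently and with the prescribed means. We generate i.i.d. contexts from the marked-action experiment: in the $j$th table, action $\xi_t(j)$ is marked, and no action is marked if $\xi_t(j)=0$. We use four families, with the following (reward, cost) means.

| Family | $k$ | Unmarked $a\le k$ | Marked action | Fallback actions $a>k$ |
|---|---|---|---|---|
| I (with $\rho=1$) | $K$ | $(\frac12,-\delta)$ | $(\frac12+\theta,-\delta)$ | none |
| II | $K-1$ | $(1,\theta)$ | $(1,0)$ | $(0,-\delta)$ |
| III | $1$ | $(1,0)$ | $(1,\theta)$ | $(0,-\delta)$ |
| IV (with $\rho=1$) | $K$ | $(0,\theta)$ | $(0,-\delta)$ | none |

We always take $\theta\le1/64$, and in Family IV also $\theta\ge16\delta$. Bounding KL by $\chi^2$ then gives $\mathrm{KL}(\nu'_a\|\nu_a)\le4\theta^2$ in every family. Moreover, $L/(64\theta^2)\ge64L$, and (1) implies the condition on $N$ in Lemma 4.

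The true function is the $J$th one. Averaging over $J$ gives $\mathbb ER(T)\le\bar R$ and $\mathbb EV(T)\le W$.

**Step 1: the unconstrained term.** Use Family I with $\theta=D/(8T)$. By (1), $\theta\le1/64$, and $n=T/K=L/(64\theta^2)$. By Lemma 4(a), with probability at least $1/2$, at least $T-3T/(2K)\ge T/4$ rounds are not hits. The expected regret is $\theta$ times the expected number of such rounds. Hence

$$\bar R\ge\theta T/8=D/64. \tag{6}$$

**Step 2: part (i).** Set $\theta=32\bar W/T$. If $\theta>1/64$, then $D^2T/\bar W^2\le2^{22}D^2/T\le2^{22}D$, and (6) already proves (i).

Otherwise, use Family II with $\rho=kL/(64\theta^2T)$. Since $\bar W\ge D$, we have $\rho\le1/8$. Let $s_t$ be the probability that $p_t$ gives to the fallback actions, and define

$$s^*=\frac{\theta}{2(\theta+\delta)},\qquad A=\{t:s_t\ge s^*\}.$$

If $t\in A\cap\mathcal T_J$, the marked action is feasible and has reward $1$, so the regret is $s_t\ge s^*$. If $t\notin A\cup\mathcal T_J$, the cost is $\theta-s_t(\theta+\delta)>\theta/2$.

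Now consider the event of Lemma 4. If $|A|\ge T/2$, then (c) gives $R(T)\ge s^*\rho T/4$. If $|A|<T/2$, then by (b) at least $T/4$ rounds lie outside $A\cup\mathcal T_J$, so $V(T)\ge\theta T/8$.

Since $W\le\theta T/32$, Markov's inequality bounds the probability of the second alternative by $1/4$. So the first alternative has probability at least $1/4$. Using $k\ge K/2$, we obtain

$$\bar R\ge\frac{s^*\rho T}{16}\ge\frac{KL}{2^{12}\,\theta(\theta+\delta)}\ge\frac{D^2T}{2^{22}\,\bar W(\bar W+\delta T)}.$$

Together with (6), this proves (i).

**Step 3: part (ii).** Let $W\le D$, and set $\theta=\min\{1/64,\ L/(2048W)\}$ and $\rho=L/(64\theta^2T)$. We claim that

$$\bar R\ge c\,\frac{T\theta}{\theta+\delta}. \tag{7}$$

This proves (ii), because $\delta/\theta\le64+2048\,\delta W/L$.

If $\rho>1/8$, then $\theta<D/T$. Thus $T\theta/(\theta+\delta)\le DT/(D+\delta T)$, and (7) follows from (i) with $\bar W=D$.

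If $\rho\le1/8$, use Family III. Define $s_t$ and $s^*$ as in Step 2, but now take $A=\{t:s_t<s^*\}$. If $t\in A\cap\mathcal T_J$, the cost exceeds $\theta/2$. If $t\notin A\cup\mathcal T_J$, the optimal reward is $1$ and the regret is at least $s^*$. So, on the event of Lemma 4, at least one of the following holds:

$$V(T)\ge\frac{\theta\rho T}{8}=\frac L{512\,\theta},\qquad R(T)\ge\frac{s^*T}4.$$

Since $W\le L/(2048\theta)$, the first has probability at most $1/4$. Hence $\bar R\ge s^*T/16$, which is (7).

**Step 4: part (iii).** Use Family IV with $\theta=\max\{16\delta,D/(8T)\}\le1/64$. Let $T_0=\lfloor KL/(64\theta^2)\rfloor\le T$. Lemma 4 applies to the first $T_0$ rounds, because $48L\le T_0/K\le L/(64\theta^2)$. As in Step 1, the expected number of these rounds that are not hits is at least $T_0/8$.

The violation in round $t$ is at least $\theta\,(1-p_t(\xi_t(J)))-\delta$, and the rounds after $T_0$ contribute a nonnegative amount. Therefore

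$$W\ge\frac{\theta T_0}8-\delta T_0\ge\frac{\theta T_0}{16}\ge\frac{KL}{2048\,\theta}\ge cW_0.\qquad∎$$

### B.5 Proof of Theorem 4

For achievability, use Theorem 2, so that $U=16L$ and $\Delta=4D/T$.

If $W\ge D$, use the optimistic mode with $\epsilon=4W/T$. Theorem 1(a) gives violation at most $28W$ and regret at most $36\Phi(W)$.

Now let $W_0\le W<D$. Then

$$\delta W\ge KL\qquad\text{and}\qquad\delta T>D. \tag{8}$$

If $\Delta\le\delta/4$, use the pessimistic mode with $\epsilon=\max\{\Delta,L/(2W)\}$, which is at most $\delta/4$ by (8). Theorem 1(b) gives violation at most $96KL/\delta+8W\le104W$ and regret at most $100\Phi(W)$.

If $\Delta>\delta/4$, then $W\ge KL/\delta>D/16$. The optimistic mode with $\epsilon=\Delta$ gives violation at most $28D\le448W$ and regret at most $52D/\delta\le52\Phi(W)$.

For the converse, use the class of Theorem 3 with its cost repeated $m$ times. When $W\ge D$, part (i) is the claim. When $W_0\le W<D$, (8) turns part (i) into $\bar R\ge cD/(2\delta)$ and part (ii) into $\bar R\ge cTL/(2\delta W)$. Averaging the two bounds gives the claim. The last statement is part (iii). ∎

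### B.6 Proof of Corollary 1

For part 1, let $B=\min\{(D^2T)^{1/3},D/\sqrt\delta\}$, so that $B\ge D$. The larger of $B^3$ and $\delta TB^2$ equals $D^2T$. Hence

$$\frac B2\le\frac{D^2T}{B(B+\delta T)}\le B,$$

and so $B/2\le\Phi(B)\le2B$. By Theorem 4, both quantities can be made $O(B)$, and violation at most $B$ forces regret $\Omega(B)$.

Part 2 is Theorem 4 with $\delta=0$, for which $W_0=D$ and $\Phi(W)=D+D^2T/W^2$.

For the upper bound in part 3, take $W=\max\{D,((1-\zeta)D^2T/\zeta)^{1/3}\}$. For the lower bound, let $\bar R$ and $W$ be a learner's worst-case expected regret and violation on the class of Theorem 3. Since $R(T)$ and $V(T)$ are nonnegative, its worst-case total regret is at least $Y=\max\{\zeta W,(1-\zeta)\bar R\}$. Theorem 3(i) and (iii) give

$$Y\ge cD\qquad\text{and}\qquad Y^3\ge\zeta^2(1-\zeta)\,\bar R\,W^2\ge c\,\zeta^2(1-\zeta)D^2T.\qquad∎$$

### B.7 Proof of Theorem 5

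In all three setups, decisions can be mixed, $u\in[0,1]$ is affine under mixing, and $v$ is convex. Apart from these facts, Lemmas 2 and 3 use only $p\in\mathcal C$, (2) and Lemma 1. It therefore suffices to define $e$ and $z$ so that (2), Lemma 1 and $\mathbb E\sum_tz_t\le U$ hold.

*Super arms.* Keep the definitions of Appendix B.1. Every $q$ in the polytope is nonnegative and has $\sum_aq(a)\le1$, so (2) holds. The proof of Lemma 1 is unchanged, and the bound on $\mathbb E\sum_tz_t$ is the definition of $U$.

*Average budgets.* Let $w(x,a)$ be the squared error at $(x,a)$, and set

$$e(q)=\mathbb E_x\sum_aq(a\mid x)\sqrt{w(x,a)},\qquad z=\mathbb E_x\sum_ap(a\mid x)\,w(x,a).$$

Then (2) holds. Since $x_t$ is independent of the past, we also have $\mathbb E\sum_tz_t\le U$.

The proof of Lemma 1 shows that every $q$ satisfies $q\le\Gamma(q)\,q'$ for some $q'\in\mathcal C$. Taking $q$ uniform shows that $\mathcal C$ contains a strictly positive policy, so $p$ is strictly positive. First-order optimality of $p$ gives $\mathbb E_x\sum_aq'(a\mid x)/p(a\mid x)\le K$ for all $q'\in\mathcal C$. By the Cauchy–Schwarz inequality and $q\le1$,

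$$e(q)^2\le z\;\mathbb E_x\sum_a\frac{q(a\mid x)^2}{p(a\mid x)}\le Kz\,\Gamma(q).$$

*MDPs.* Let $\eta(h,s,a)$ be the distance $\mathsf h$ between the one-step laws of $\hat M_t$ and $M_t$ at $(h,s,a)$. Set $w=4H\eta^2$, and define $e$ and $z$ as in Appendix B.1. Occupancies are nonnegative, so the proof of Lemma 1 is unchanged.

Take any policy, possibly a mixture, whose occupancy in $\hat M_t$ is $q$. Couple its runs in the two MDPs step by step. Total variation is at most $\mathsf h$, so the runs differ with probability at most $\langle q,\eta\rangle$. The total reward and each total cost lie in $[-1,1]$, and the entries of $q$ sum to $H$. Hence each expected total differs between the two MDPs by at most

$$2\langle q,\eta\rangle\le2\sqrt{H\langle q,\eta^2\rangle}=e(q),$$

which proves (2).

It remains to bound $z_t$. Fix a step $h$, and let $\hat\lambda$ and $\lambda$ be the laws of its state–action pair under the played policy in $\hat M_t$ and $M_t$. Write $\otimes$ for appending one step. By the triangle inequality and data processing,

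$$\Big(\sum_{s,a}p_t(h,s,a)\,\eta(h,s,a)^2\Big)^{1/2}=\mathsf h(\hat\lambda\otimes\hat M_t,\ \hat\lambda\otimes M_t)\le\mathsf h(\hat\lambda\otimes\hat M_t,\ \lambda\otimes M_t)+\mathsf h(\lambda,\hat\lambda)\le2\mathsf h_t.$$

Squaring and summing over $h$ gives $z_t\le16H^2\mathsf h_t^2$. Hence $\mathbb E\sum_tz_t\le16H^2U_0=U$. ∎
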